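# Transformers as Synthetic Data Generators: A Short Proof of the Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic samples can rebalance a dataset only if their distribution is close to that of the real data. Nakada, Xu, Li and Zhang (2024) state that a transformer prompted with $n$ seed samples attains a Kullback–Leibler (KL) error exponentially small in $n$. In this article, we give a short, self-contained proof of this rate, under their conditions and with their exponent. It consists of two applications of Bernstein's inequality and three transformer layers placed on top of the candidate networks. The statement needs one correction. The rate holds for all token embeddings outside an event of probability $\exp\{-\Omega(\log^2 d)\}$, where $d$ is the vocabulary size. We prove that it is false, for every transformer, when the error is also averaged over the embeddings, as in the original statement. We further derive their two risk theorems for oversampling and augmentation from a single inequality.

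## 1 Introduction

When some groups are rare in the training data, a fitted model tends to perform poorly on them. A common remedy is to add artificial samples, obtained by interpolation (Chawla et al., 2002) or from a language model (Borisov et al., 2023). Two questions then arise: how accurate is the generator, and how does its error affect the fitted model?

One line of research addresses the second question. Jain et al. (2024) studied learning from real and surrogate data, while Ahmad et al. (2025) and Xia and Klusowski (2026) bounded the excess risk of oversampling. Another line treats the transformer as an in-context generator. Adibi et al. (2026) showed that it can simulate diffusion samplers, and Fu et al. (2026) obtained minimax rates for diffusion transformers over smooth task families. Their models differ from the discrete token model considered here.

Nakada et al. (2024) addressed both questions. We take their Theorem 3, on the accuracy of a transformer generator, as the main theorem. The only argument we know for it is theirs. It uses a covering argument to establish uniform concentration of partition functions, in the spirit of Arora et al. (2016). It then builds a transformer around a five-layer selection module adapted from Bai et al. (2023), and analyzes the covariates and the labels separately.

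In this article, we make three contributions. First, we simplify the proof. We center the softmax mean before estimating it, so that a trivial lower bound on the partition function suffices and no covering is needed. We also ask the transformer to select a candidate only when there is a clear winner, which reduces selection to two feedforward steps. Second, we show by a counterexample that the bound as printed is false, so some restriction on the embeddings is unavoidable. Third, we give a brief proof of their Theorems 1 and 2, with the regularity it needs made explicit.

Several ingredients are borrowed. The scores and the four-ReLU gate are those of Nakada et al. (2024). Comparing candidates through sums of ReLU differences is due to Bai et al. (2023). The Gaussian shift identity and Le Cam's two-point method are classical. So is bounding an M-estimator by the gradient at a reference point; see Kuchibhotla (2018).

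We use the following notation. Write $[d]=\{1,\dots,d\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $\sigma(x)=x\vee0$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ may change between lines.

Section 2 describes the model. Section 3 states the main theorem and the counterexample. Section 4 treats oversampling and augmentation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Synthetic Data Generation

In this section, we recall the data model and the architecture of Nakada et al. (2024).

### 2.1 Data generating process

The vocabulary is $[d]$, and its embeddings $U=(u_1,\dots,u_d)$ are i.i.d. $N(0,I_r/r)$. For a temperature $\eta>0$ and a vector $w\in\mathbb R^r$, let
$$
p_w(x)=\frac{\exp(\langle w,u_x\rangle/\eta)}{\sum_{y\in[d]}\exp(\langle w,u_y\rangle/\eta)},\qquad x\in[d].
$$
There are candidate subjects $z^{(t)}\in\mathbb R^r$ for $t\in\mathcal T$, and candidate functions $f^{(m)}:\mathbb R^r\to\mathbb R^r$ for $m\in\mathcal M$. Their numbers satisfy $|\mathcal T|\le|\mathcal M|\le d^\gamma$ for a constant $\gamma$. Given $U$ and the true indices $(t,m)$, the seed data $(X_i,Y_i)_{i\in[n]}$ are i.i.d. from
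$$
P(x,y)=p_{z^{(t)}}(x)\,p_{f^{(m)}(u_x)}(y).
$$

### 2.2 Background on transformers

A transformer layer acts on tokens $h_1,h_2,\dots\in\mathbb R^D$ by an attention step with heads indexed by $j$, followed by a feedforward step:
$$
h_k\leftarrow h_k+\sum_j\sum_{k'}\sigma\big(\langle W_j^Qh_k,W_j^Kh_{k'}\rangle\big)W_j^Vh_{k'},
\qquad
h_k\leftarrow h_k+W_2\,\sigma(W_1h_k).
$$
The input token at position $k$ is
$$
h_k=\big(v_k,\ \mathbf 0,\ \lceil k/2\rceil,\ \pi_k,\ 2n,\ 1\big),\qquad \pi_k=k\bmod 2,
$$
where $v_{2i-1}=u_{X_i}$, $v_{2i}=u_{Y_i}$, and the zero block is working memory.

Let $o_k$ denote the first $r$ output coordinates at the current last position $k$. The next value $x$ is drawn with probability proportional to $\exp(\langle o_k,u_x\rangle/\tau)$, and is appended with $v_{k+1}=u_x$. This produces $\tilde X_1,\tilde Y_1,\tilde X_2,\tilde Y_2,\dots$. We write $Q_s$ for the law of $(\tilde X_s,\tilde Y_s)$ given $U$ and the seed data.

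## 3 Theory for Transformers as Synthetic Data Generators

We first list the conditions, then state the exponential rate, and finally show why an exceptional event is needed.

### 3.1 Regularity conditions

**Assumption 1.** The candidates are known. Each $z^{(t)}$ is a unit vector. Each $f^{(m)}$ is a composition of $L_0$ maps $u\mapsto u+W_2\sigma(W_1u)$ of width $r_0$, and $\|f^{(m)}(u)\|\le1$ whenever $\|u\|\le\log d$.

**Assumption 2.** There are margins $\delta_{\mathcal T},\delta_{\mathcal M}>0$ such that, for each $(t,m)$, with probability at least $1-\exp(-c_0\log^2d)$ over $U$,
$$
1-\langle z^{(t')},z^{(t)}\rangle\ge\delta_{\mathcal T},
\qquad
\mathbb E\big[\langle f^{(m)}(u_{X_1})-f^{(m')}(u_{X_1}),\,f^{(m)}(u_{X_1})\rangle\,\big|\,U\big]\ge\delta_{\mathcal M}
$$
for all $t'\ne t$ and $m'\ne m$.

These are Assumptions 5 and 6 of Nakada et al. (2024). Put $\delta=\delta_{\mathcal T}\wedge\delta_{\mathcal M}$. The constants in this section depend only on $\gamma$ and $c_0$.

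### 3.2 The exponential rate

**Theorem 1.** *There are constants $C_0,c>0$ for which the following holds. Suppose Assumptions 1 and 2 hold, $d$ is sufficiently large, $r\le\log d$, $\eta\ge r^{-1/2}\log d$, and*
$$
C_0\left(\eta\sqrt r\,\frac{\log^2d}{\sqrt n}+\eta r\,\frac{\log d}{\sqrt d}\right)<\delta. \tag{1}
$$
*There is a transformer with $L_0+3$ layers, $O(|\mathcal M|)$ heads and token dimension $O(r|\mathcal M|)$, whose weights depend only on $d$, $r$ and the candidates, that satisfies the following for $\tau=\eta$ and every $(t,m)$.*

*(i) For all $U$ in an event $\mathcal E$ of probability at least $1-\exp(-c\log^2d)$,*
$$
\mathbb E\Big[\sup_{s\ge1}D_{\rm KL}(P\,\|\,Q_s)\,\Big|\,U\Big]\le\exp\left(-c\,\frac{\delta^2n}{\eta^2r}\right). \tag{2}
$$

*(ii) After averaging over $U$,*
$$
\mathbb E\Big[\sup_{s\ge1}D_{\rm KL}(P\,\|\,Q_s)\Big]\le\exp\left(-c\,\frac{\delta^2n}{\eta^2r}\right)+\exp(-c\log^2d). \tag{3}
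$$

Condition (1), the range of $\eta$, the number of heads and the exponent in (2) are those of Theorem 3 of Nakada et al. (2024). The condition $r\le\log d$ includes their regime $r=o(\log d)$, and the depth falls from $L_0+9$ to $L_0+3$. The probability excluded in (i) has the same form as that already excluded in Assumption 2.

### 3.3 Necessity of an exceptional event

The printed theorem averages over $U$ and optimizes over $\tau$, but it lacks the second term of (3). The next result shows that no transformer achieves this.

**Proposition 1.** *Let $d$ be sufficiently large, $2\le r\le\log d$, $\eta=r^{-1/2}\log d$, and $\mathcal T=\mathcal M=\{1,2\}$. Let $z^{(1)},z^{(2)}$ be the first two coordinate vectors, and let $f^{(1)}(u)=-f^{(2)}(u)=u/\log d$. Then Assumptions 1 and 2 hold with $\delta=(e\log d)^{-2}$. For every transformer, every $n$ and every $m$,*
$$
\max_{t}\ \inf_{\tau>0}\ \mathbb E\,D_{\rm KL}(P\,\|\,Q_1)\ge\exp\{-C\log^2d\,\log^2(nd)\}.
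$$

For instance, take $n=d$, so that (1) holds for large $d$. The printed bound is $\exp\{-\Omega(d/\log^6d)\}$, whereas the error is at least $\exp\{-O(\log^4d)\}$. Allowing the constants to depend on $d$ does not help, because for fixed $d$ the lower bound is not exponentially small in $n$.

The margin in this example has the largest possible order. The networks in Assumption 1 are positively homogeneous, so $\|f^{(m)}(u)\|\le\|u\|/\log d$. The second moment bound in Lemma 1 below then forces $\delta_{\mathcal M}=O(\log^{-2}d)$ whenever $|\mathcal M|\ge2$.

Two steps of the original argument account for the discrepancy. The probability of exceptional embeddings is dropped when integrating over $U$. Also, with $E=\delta^2n/(\eta^2r)$, the exponent $E/\log^2d+\log^2d$ is replaced by $E$, although the arithmetic–geometric mean inequality gives only $2\sqrt E$. We obtain the full exponent in (2) by using the variance of the scores as well as their range.

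## 4 Theory for Synthetic Oversampling and Augmentation

We next turn to the effect of the generator on the fitted model. This section does not use Section 3.

Let $\mathcal G$ be a fixed finite set of groups. Group $g$ has $n_g$ raw samples from a fixed law, and its synthetic law may vary with $n_{\rm tot}=\sum_gn_g\to\infty$. All samples are independent. Put $\rho_g=1-n_g/\max_{g'}n_{g'}$ and $n_*=|\mathcal G|\max_gn_g$.

For a loss $\ell$ with a finite-dimensional parameter $\theta\in\Theta$, let $\hat{\mathcal R}_{\rm ovs}$ be the average loss after each group is filled up to the largest group size with synthetic samples. Let $\hat{\mathcal R}_{\rm aug}$ be the average loss over $N$ further synthetic samples per group. For $\alpha\in[0,1]$, let $\hat\theta$ minimize $\hat{\mathcal R}=(1-\alpha)\hat{\mathcal R}_{\rm ovs}+\alpha\hat{\mathcal R}_{\rm aug}$.

Write $\mathcal R^{(g)}$ and $\mathcal R^{(g)}+\mathcal B^{(g)}$ for the raw and synthetic risks of group $g$, and $\Sigma_g,\tilde\Sigma_g$ for the corresponding second moment matrices of $\nabla\ell$. Let $\theta_{\rm bal}$ minimize $\mathcal R_{\rm bal}=|\mathcal G|^{-1}\sum_g\mathcal R^{(g)}$. Derivatives and moment matrices written without an argument are evaluated at $\theta_{\rm bal}$.

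**Assumption 3.**

(a) The minimizer $\theta_{\rm bal}$ is interior and well separated, and $H=\nabla^2\mathcal R_{\rm bal}\succ0$.

(b) On a ball around $\theta_{\rm bal}$, the loss is twice differentiable and $\Sigma_g(\theta),\tilde\Sigma_g(\theta)$ are uniformly bounded. On that ball, $\|\nabla\ell(\theta)\|$, $\|\nabla^2\ell(\theta)\|$ and the Lipschitz constant of the Hessian have an envelope that is uniformly integrable over the raw and synthetic laws.

(c) The quantities $\sup_\Theta|\mathcal B^{(g)}|$, $\|\nabla\mathcal B^{(g)}\|$ and $\|\nabla^2\mathcal B^{(g)}\|$ tend to zero.

(d) We have $\sup_\Theta|\hat{\mathcal R}-\mathbb E\hat{\mathcal R}|=o_p(1)$, and $N\to\infty$ if $\alpha>0$.

Compared with Assumptions 1–4 of Nakada et al. (2024), we have added explicit conditions for three properties that their proofs use. These are Lipschitz Hessians, uniformity over the changing synthetic laws, and convergence of the augmented objective.

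**Theorem 2.** *Suppose Assumption 3 holds, and put $\alpha_g=(1-\alpha)\rho_g+\alpha$.*

*(i) If $\alpha=0$, then for each group $g$,*
$$
\mathcal R^{(g)}(\hat\theta)-\mathcal R^{(g)}(\theta_{\rm bal})=-\{\nabla\mathcal R^{(g)}\}^\top H^{-1}b+O_p(n_*^{-1/2}+\beta),
$$
*where $b=|\mathcal G|^{-1}\sum_{g'}\rho_{g'}\nabla\mathcal B^{(g')}$ and $\beta=|\mathcal G|^{-1}\sum_{g'}\rho_{g'}\big(\|\nabla\mathcal B^{(g')}\|^2\vee\|\nabla^2\mathcal B^{(g')}\|^2\big)$.*

*(ii) For any $\alpha$,*
$$
\mathcal R_{\rm bal}(\hat\theta)-\mathcal R_{\rm bal}(\theta_{\rm bal})=O\Big(\frac1{|\mathcal G|}\sum_g\alpha_g\|\nabla\mathcal B^{(g)}\|^2\Big)+O_p\Big(\frac{(1-\alpha)^2\operatorname{tr}\Sigma}{n_*}+\frac{\alpha^2\operatorname{tr}\Sigma'}{N|\mathcal G|}\Big),
$$
*where $\Sigma=|\mathcal G|^{-1}\sum_g\{(1-\rho_g)\Sigma_g+\rho_g\tilde\Sigma_g\}$ and $\Sigma'=|\mathcal G|^{-1}\sum_g\tilde\Sigma_g$.*

Part (ii) is their Theorem 2 without its cubic bias term. Part (i) is their Theorem 1, where the stochastic term appears as $v_gn_*^{-1/2}$ for a fixed number $v_g$. The two forms agree when $v_g>0$. When $v_g=0$, their form would make the excess risk of an unbiased generator vanish exactly, which already fails for estimating a common mean under squared loss.

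## 5 Discussion

In this article, we have reduced the exponential rate to a test among finitely many candidates. When the test succeeds, the transformer generates exact i.i.d. samples from $P$. When it fails, a polynomial bound on the loss is enough.

We note two limitations. Like the original result, Theorem 1 asserts that suitable weights exist and does not address training. Also, (3) and Proposition 1 do not determine the exact order of the error averaged over $U$.

# Appendix

Sections A.1–A.4 prove Theorem 1, Section A.5 proves Proposition 1, and Section B proves Theorem 2.

## A Theory about transformers

### A.1 Preparations

We use two standard facts.

* **Gaussian norm bound** (Davidson and Szarek, 2001, Theorem II.13). A $p\times q$ matrix $G$ with i.i.d. $N(0,1)$ entries satisfies $\mathbb P(\|G\|>\sqrt p+\sqrt q+\lambda)\le e^{-\lambda^2/2}$ for $\lambda>0$.
* **Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.4). Suppose the $\xi_i$ are independent, $|\xi_i-\mathbb E\xi_i|\le B$, and $\sum_i\operatorname{Var}\xi_i\le V$. Then, for $\lambda>0$,
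$$
\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2/2}{V+B\lambda/3}\Big).
$$

Fix $(t,m)$ and put
$$
L=\log d,\qquad \zeta_x=\sqrt r\,u_x,\qquad \Gamma=\max_x\|\zeta_x\|,\qquad \kappa=\frac1{\eta\sqrt r}\le\frac1L,\qquad \epsilon=\kappa\delta .
$$
The $\zeta_x$ are standard Gaussian vectors, and $p_w(x)\propto e^{\kappa\langle w,\zeta_x\rangle}$. The target exponent is $n\epsilon^2$, and condition (1) becomes
$$
\epsilon>C_0\big(L^2/\sqrt n+L\sqrt{r/d}\big). \tag{4}
$$
If $\Gamma\le L$, Assumption 1 gives $\|f^{(j)}(u_x)\|\le1$ for all $j$ and $x$.

Let $\mathcal J$ be the disjoint union of $\mathcal T$ and $\mathcal M$, and define the scores
$$
S_j=\frac1L\sum_{i=1}^n\langle z^{(j)},\zeta_{X_i}\rangle\quad(j\in\mathcal T),
\qquad
S_j=\frac1L\sum_{i=1}^n\langle f^{(j)}(u_{X_i}),\zeta_{Y_i}\rangle\quad(j\in\mathcal M).
$$
We say that $(t,m)$ *wins* if $S_t\ge S_{t'}+1$ for every other $t'\in\mathcal T$ and $S_m\ge S_{m'}+1$ for every other $m'\in\mathcal M$.

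### A.2 Auxiliary lemmas

The first lemma gives two moments of a sampled embedding. The second deduces that the true pair wins.

**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds with probability at least $1-e^{-cL^2}$. We have $\Gamma\le L$, and for every $w\in\{z^{(t)},f^{(m)}(u_1),\dots,f^{(m)}(u_d)\}$ and every $v\in\mathbb R^r$,*
$$
\Big\|\sum_yp_w(y)\zeta_y-\kappa w\Big\|\le C_1L\sqrt{r/d},
\qquad
\sum_yp_w(y)\langle v,\zeta_y\rangle^2\le C_1\|v\|^2. \tag{5}
$$

**Proof of Lemma 1.** Apply the Gaussian norm bound to each $\zeta_x$ and to the matrix they form. With probability at least $1-e^{-cL^2}$, we obtain $\Gamma\le L$ and $\sum_y\langle v,\zeta_y\rangle^2\le4d\|v\|^2$ for all $v$. On this event, each weight $e^{\kappa\langle w,\zeta_y\rangle}$ lies in $[1/e,e]$. Hence $p_w\le e^2/d$, which gives the second inequality.

For the first inequality, put $a=\kappa w$ and
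$$
F_a(\zeta)=(\zeta-a)\,e^{\langle a,\zeta\rangle}\,\mathbb I\{\|\zeta-a\|\le2L\}.
$$
When $\Gamma\le L$, the indicator equals one at every $\zeta_y$, and so
$$
\Big\|\sum_yp_w(y)\zeta_y-a\Big\|=\frac{\|\sum_yF_a(\zeta_y)\|}{\sum_ye^{\langle a,\zeta_y\rangle}}\le\frac ed\Big\|\sum_yF_a(\zeta_y)\Big\|. \tag{6}
$$

Consider a fixed $a$ with $\|a\|\le1/L$, and let $\zeta\sim N(0,I_r)$. The function $e^{\langle a,\zeta\rangle-\|\zeta\|^2/2}$ is symmetric about $a$, so $\mathbb EF_a(\zeta)=0$. On the support of $F_a$ we have $\langle a,\zeta\rangle\le3$. Thus $\|F_a\|\le2e^3L$, and each coordinate of $F_a(\zeta)$ has variance at most $2e^6$.

For $w=f^{(m)}(u_x)$, condition on a value of $\zeta_x$ with $\|\zeta_x\|\le L$. This fixes $a$ and leaves the other $\zeta_y$ i.i.d. For $w=z^{(t)}$, do the same with $x=1$. By Bernstein's inequality, a given coordinate of $\sum_{y\ne x}F_a(\zeta_y)$ exceeds $L\sqrt d$ in absolute value with probability at most
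$$
2\exp\Big(-\frac{cL^2d}{d+L^2\sqrt d}\Big)\le2e^{-cL^2/2}.
$$
The omitted term $y=x$ has norm at most $2e^3L$. Take a union bound over the $r$ coordinates and the $d+1$ vectors $w$, and apply (6). This completes the proof of Lemma 1. ∎

Let $\mathcal E$ be the intersection of the events in Lemma 1 and Assumption 2, so that $\mathbb P(\mathcal E^c)\le e^{-cL^2}$. Set $C_0=4(C_1\vee1)$.

**Lemma 2.** *Given any $U\in\mathcal E$, the pair $(t,m)$ wins with probability at least $1-2|\mathcal J|e^{-cn\epsilon^2}$.*

**Proof of Lemma 2.** For a rival $t'$ or $m'$, the score difference $S_t-S_{t'}$ or $S_m-S_{m'}$ equals $L^{-1}\sum_i\xi_i$. Here the $\xi_i$ are i.i.d. and are given, respectively, by
$$
\xi_i=\langle z^{(t)}-z^{(t')},\zeta_{X_i}\rangle
\quad\text{or}\quad
\xi_i=\langle f^{(m)}(u_{X_i})-f^{(m')}(u_{X_i}),\zeta_{Y_i}\rangle .
$$
Apply (5), conditionally on $X_i$ in the second case, and then use Assumption 2 and (4). In both cases,
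$$
\mathbb E\xi_i\ge\kappa\delta-2C_1L\sqrt{r/d}\ge\epsilon/2,\qquad \mathbb E\xi_i^2\le4C_1,\qquad|\xi_i|\le2L .
$$
By (4), $L\le n\epsilon/4$. A score difference below one therefore requires $\sum_i\xi_i$ to fall $n\epsilon/4$ below its mean. By Bernstein's inequality, this has probability at most $2\exp\{-cn\epsilon^2/(1+L\epsilon)\}$. Finally, $L\epsilon\le\delta\le2$, since the candidate vectors have norm at most one. A union bound over the rivals completes the proof of Lemma 2. ∎

### A.3 Construction of transformer layers

**Lemma 3.** *There is a transformer of the size stated in Theorem 1, depending only on $d$, $r$ and the candidates, with two properties at every position $k\ge2n$.*

*(i) For every $U$ and every input, $\|o_k\|\le|\mathcal J|\sqrt r$.*

*(ii) If $\Gamma\le L$ and $(t,m)$ wins, then $o_k=z^{(t)}$ for even $k$ and $o_k=f^{(m)}(v_k)$ for odd $k$.*

**Proof of Lemma 3.** The quantities $1$, $n$, $\pi_k$ and $k=2\lceil k/2\rceil-\pi_k$ are linear functions of $h_k$. A feedforward step can therefore add any linear combination of ReLUs of affine functions of a token. The argument of $\sigma$ in a head can be any bilinear form in $(h_k,h_{k'})$ plus affine terms, and the value of a head can be a constant vector. Each new quantity below is stored in fresh working memory, and unused steps have zero weights.

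We use the gate
$$
\phi(x)=-\sigma(x+2)+2\sigma(x+1)-2\sigma(x-1)+\sigma(x-2).
$$
It equals $x$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\phi|\le1$. Thus, for $|x|\le1$,
$$
\phi(x+3q)=x\ \text{ if }q=0,\qquad\phi(x+3q)=0\ \text{ if }|q|\ge1. \tag{7}
$$

**Step 1: Evaluate the candidates ($L_0$ layers).** For each $j\in\mathcal M$, reserve a block $y_j\in\mathbb R^r$, initially zero. Update it by $y_j\leftarrow y_j+W_2\sigma(W_1(v_k+y_j))$, using the successive weights of $f^{(j)}$. At the end, $v_k+y_j=f^{(j)}(v_k)$. Hence the vectors
$$
w_{k,j}=z^{(j)}\quad(j\in\mathcal T),\qquad w_{k,j}=f^{(j)}(v_k)\quad(j\in\mathcal M)
$$
are now linear functions of token $k$.

**Step 2: Score adjacent tokens (one layer).** Define
$$
A_j(k,k')=\frac{\sqrt r}{L}\langle w_{k,j},v_k\rangle\quad(j\in\mathcal T),\qquad
A_j(k,k')=\frac{\sqrt r}{L}\langle w_{k,j},v_{k'}\rangle\quad(j\in\mathcal M).
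$$
The first is linear in token $k$, because $w_{k,j}=z^{(j)}$ is constant. The second is bilinear in the two tokens. For each $j$, four heads store in token $k$ the number
$$
a_{k,j}=\sum_{k'}\phi\big(A_j(k,k')+3(k'-k-1)\big).
$$
If $\Gamma\le L$, then $|A_j|\le1$, and (7) gives $a_{k,j}=A_j(k,k+1)$ for $k<2n$. The feedforward step stores $\sigma(k-2n)$.

**Step 3: Sum and compare (one layer).** Use one head with value $(a_{k',j})_{j\in\mathcal J}$ and weight
$$
\sigma\big(\pi_{k'}-\sigma(k'-2n)\big)=\mathbb I\{k'\text{ is odd and }k'<2n\}.
$$
If $\Gamma\le L$, this head stores $(S_j)_{j\in\mathcal J}$ in every token. The feedforward step then stores
$$
q_{k,j}=\pi_k+\sum_{j'\in\mathcal T}\sigma(S_{j'}-S_j)\quad(j\in\mathcal T),
\qquad
q_{k,j}=1-\pi_k+\sum_{j'\in\mathcal M}\sigma(S_{j'}-S_j)\quad(j\in\mathcal M).
$$
If $(t,m)$ wins, then $q_{k,t}=0$ for even $k$, $q_{k,m}=0$ for odd $k$, and every other $q_{k,j}$ is at least one.

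**Step 4: Output (one layer).** A feedforward step erases $v_k$ by adding $\sigma(-v_k)-\sigma(v_k)$, and writes in its place
$$
o_k=\sum_{j\in\mathcal J}\phi\big(w_{k,j}+3q_{k,j}\mathbf 1\big).
$$
Property (i) follows from $|\phi|\le1$, and property (ii) follows from (7). We have used $4|\mathcal J|+1$ heads and $r|\mathcal M|+3|\mathcal J|+1$ memory coordinates. This completes the proof of Lemma 3. ∎

### A.4 Proof of Theorem 1

Take the transformer of Lemma 3 and $\tau=\eta$, so that each new value is drawn from $p_{o_k}$. By Lemma 3(i) and $\kappa\sqrt r\le1$, all logits are at most $|\mathcal J|\Gamma$ in absolute value. Every value thus has conditional probability at least $d^{-1}e^{-2|\mathcal J|\Gamma}$ at every step. Consequently, for all embeddings and seed data,
$$
\sup_sD_{\rm KL}(P\,\|\,Q_s)\le\sup_{s,x,y}\log\frac1{Q_s(x,y)}\le2L+4|\mathcal J|\Gamma. \tag{8}
$$

If $U\in\mathcal E$ and $(t,m)$ wins, Lemma 3(ii) gives $Q_s=P$ for every $s$. By Lemma 2 and (8), for $U\in\mathcal E$,
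$$
\mathbb E\Big[\sup_sD_{\rm KL}(P\,\|\,Q_s)\,\Big|\,U\Big]\le12|\mathcal J|^2L\,e^{-cn\epsilon^2}.
$$
The prefactor is at most polynomial in $d$, while $n\epsilon^2\ge L^4$ by (4). Decreasing $c$ gives (2).

Finally, $\mathbb E\Gamma^2\le dr$. By (8) and the Cauchy–Schwarz inequality, the event $\mathcal E^c$ contributes at most $C|\mathcal J|\sqrt{dr}\,\mathbb P(\mathcal E^c)^{1/2}\le e^{-cL^2}$ to the expectation. This gives (3) and completes the proof of Theorem 1. ∎

### A.5 Proof of Proposition 1

Here $\kappa=1/L$. We verify the assumptions, exhibit embeddings for which one token hides the subject, and then compare the two subjects.

**Step 1.** Since $u=\sigma(u)-\sigma(-u)$, Assumption 1 holds with $L_0=1$ and $r_0=2r$. Clearly we may take $\delta_{\mathcal T}=1$. With probability at least $1-e^{-cL^2}$, we have $\Gamma\le L$ and $\sum_x\|u_x\|^2\ge d/2$. The latter uses the Chernoff bound $\mathbb P(\chi^2_k\le k/2)\le e^{-k/16}$. On this event $p_{z^{(t)}}\ge e^{-2}/d$, so the function margin is $2L^{-2}\,\mathbb E[\|u_{X_1}\|^2\mid U]\ge(eL)^{-2}$.

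**Step 2.** Put $\lambda=L\log(2end)$. Let $\mathcal H$ be the event that, for both coordinates $t=1,2$,
$$
\zeta_{1,t}\in[\lambda,\lambda+1],\qquad\max_{x\ge2}|\zeta_{x,t}|\le L,
$$
and that $\zeta_{2,1}-\zeta_{3,1}\ge1$ and $\zeta_{3,2}-\zeta_{2,2}\ge1$. The conditions on $\zeta_2,\dots,\zeta_d$ hold with probability at least $c$ and are independent of $\zeta_1$. Hence $\mathbb P(\mathcal H)\ge ce^{-(\lambda+1)^2}$.

On $\mathcal H$, under either subject, token 1 has unnormalized weight in $[2end,2e^2nd]$, and every other token has weight in $[1/e,e]$. Therefore $X_1=\dots=X_n=1$ with probability at least $1/2$. Moreover, with $\omega=c/(Lnd)$,
$$
p_{z^{(1)}}(2)-p_{z^{(1)}}(3)\ge\omega,\qquad p_{z^{(2)}}(3)-p_{z^{(2)}}(2)\ge\omega. \tag{9}
$$

**Step 3.** Given $U\in\mathcal H$ and $X_1=\dots=X_n=1$, the prompt has the same law under both subjects, and hence so does $o_{2n}$. If $\langle o_{2n},u_2\rangle\le\langle o_{2n},u_3\rangle$, then at every temperature $\tilde X_1=2$ is no more likely than $\tilde X_1=3$. By (9), $\|P-Q_1\|_1\ge\omega$ under subject 1. Otherwise, the same bound holds under subject 2.

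Now use Pinsker's inequality, $D_{\rm KL}(P\|Q)\ge\|P-Q\|_1^2/2$. Whatever temperatures are chosen for the two subjects, their expected KL errors sum to at least
$$
\mathbb P(\mathcal H)\,\omega^2/4\ge\exp\{-CL^2\log^2(nd)\}.
$$
This completes the proof of Proposition 1. ∎

## B Theory about synthetic oversampling and augmentation

**Proof of Theorem 2.** We prove one inequality and apply it at two reference points. Note that $\mathbb E\hat{\mathcal R}=\mathcal R_{\rm bal}+\bar{\mathcal B}$, where $\bar{\mathcal B}=|\mathcal G|^{-1}\sum_g\alpha_g\mathcal B^{(g)}$.

**Step 1.** By Assumption 3(c) and (d),
$$
\mathcal R_{\rm bal}(\hat\theta)-\mathcal R_{\rm bal}(\theta_{\rm bal})\le2\sup_\Theta|\hat{\mathcal R}-\mathcal R_{\rm bal}|=o_p(1).
$$
By (a), $\hat\theta\to\theta_{\rm bal}$ in probability, and $\nabla\hat{\mathcal R}(\hat\theta)=0$ with probability tending to one. The weak law for averages of independent, uniformly integrable variables gives $\nabla^2\hat{\mathcal R}(\theta_{\rm bal})=H+o_p(1)$. By (b) and Markov's inequality, the Hessian of $\hat{\mathcal R}$ has Lipschitz constant $O_p(1)$ near $\theta_{\rm bal}$.

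Let $\theta^\circ\to\theta_{\rm bal}$ be any deterministic sequence. Integrating the Hessian from $\theta^\circ$ to $\hat\theta$ gives $-\nabla\hat{\mathcal R}(\theta^\circ)=\{H+o_p(1)\}(\hat\theta-\theta^\circ)$. Hence, with probability tending to one,
$$
\|\hat\theta-\theta^\circ\|\le C\|\nabla\hat{\mathcal R}(\theta^\circ)\|. \tag{10}
$$

**Step 2.** For part (i), take $\theta^\circ=\theta_{\rm bal}-H^{-1}b$. Here $\nabla\bar{\mathcal B}=b$, and Jensen's inequality gives $\|b\|^2\vee\|\nabla^2\bar{\mathcal B}\|^2\le\beta$. Therefore
$$
\mathbb E\nabla\hat{\mathcal R}(\theta^\circ)=b-(H+\nabla^2\bar{\mathcal B})H^{-1}b+O(\|b\|^2)=O(\beta).
$$
The total variance of $\nabla\hat{\mathcal R}(\theta^\circ)$ is $O(1/n_*)$. By (10), $\hat\theta=\theta_{\rm bal}-H^{-1}b+O_p(n_*^{-1/2}+\beta)$. A Taylor expansion of $\mathcal R^{(g)}$ at $\theta_{\rm bal}$ gives (i).

**Step 3.** For part (ii), take $\theta^\circ=\theta_{\rm bal}$. By (10), with probability tending to one, the balanced excess risk is at most
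$$
C\|\nabla\hat{\mathcal R}\|^2\le2C\|\nabla\bar{\mathcal B}\|^2+2C\|\nabla\hat{\mathcal R}-\mathbb E\nabla\hat{\mathcal R}\|^2 .
$$
Jensen's inequality and $\alpha_g\le1$ give $\|\nabla\bar{\mathcal B}\|^2\le|\mathcal G|^{-1}\sum_g\alpha_g\|\nabla\mathcal B^{(g)}\|^2$. By independence, the last squared norm has expectation at most $(1-\alpha)^2\operatorname{tr}\Sigma/n_*+\alpha^2\operatorname{tr}\Sigma'/(N|\mathcal G|)$. Markov's inequality completes the proof of Theorem 2. ∎
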